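# AN AXIOMATIC DICHOTOMY BETWEEN THE BAYESIAN AND THE TRANSFERABLE BELIEF MODELS.

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study models of belief on finite frames in which credal states form an arbitrary convex set. States can be coarsened, conditioned, combined and used for betting, and these operations respect one another and chance mixtures. Suppose 1) a state is determined by the agent's attitudes toward single propositions, and 2) the odds in the "Mr. Jones" paradigm lie between 1 to 2 and 1 to 1. We prove that the model then either bets exactly as the Bayesian model does, or is the transferable belief model, with at most some boundary states missing. Belief functions, both of Dempster's rules and the pignistic transformation are all derived. Without 2), exactly five calculi exist. If 1) is replaced by compactness and finite dimension on the two-atom frame, a model with non-additive plausibilities still contains the calculus of belief functions.

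**Keywords:** Belief Function, Transferable Belief Model, Dempster's Rules, Axiomatic Justification.

## 1. Introduction.

1) Our purpose is to find out how many models of quantified belief there are. Smets and Kennes (1994) set the transferable belief model (TBM) beside the Bayesian model, and separated the two by a story, the murder of Mr. Jones. One model bets at odds of 1 to 1, the other at 1 to 2. They offered the story as a test for choosing a model, and postponed the axiomatic justification of their own.

Such a test is of limited use if other models lie in between. One could imagine a model in which ignorance leads to odds of 3 to 4, one that uses capacities monotone of order two, or one that gives five numbers to each proposition. We show that, under requirements shared by the two known models, none of these exists.

2) The **dichotomy** rests on the following requirements:

- credal states can be mixed by a chance device, moved from frame to frame, conditioned, combined when the evidence is distinct, and used for betting, and these operations are compatible with one another;
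- a state is known once the agent's attitude toward each proposition is known;
- the answer to the Mr. Jones problem lies between the two known answers.

We do not assume that an attitude is a number, or finitely many numbers. We assume no basic belief masses, no state of total ignorance, no vacuous extension and no principle of least commitment.

3) **Earlier justifications start from more.** Cox (1946) describes a belief by one real number that also determines the belief in the negation (see Halpern 1999 for the hypotheses he needs). This leaves no room for the TBM. The derivations of Dempster's rule by Dubois and Prade (1986), Smets (1990a), Klawonn and Schwecke (1992) and Klawonn and Smets (1992) take belief functions as given. Smets (1990b) derives the pignistic transformation from linearity, as Shapley (1953) derived his value, once beliefs are known to be set functions.

The closest work is Smets (1997, 2003), which does derive belief functions. It starts from real-valued set functions, and needs special requirements to pass from monotonicity of order two to monotonicity of infinite order. Here the set function is itself derived, and its infinite monotonicity follows from the possibility of combining distinct copies of a state.

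4) **Several tools are borrowed.** The argument of appendix 1 resembles the derivation of weights by Billot et al. (2005). The decomposition in appendix 2 is that into the cross-effects of Eilenberg and Mac Lane (1954). Snowden (2023) proved that the symmetry group of the Cantor set has exactly two measures, tied to the Boolean semiring and to the two-element field. Two of our five calculi have the same origin, and our recursion uses the same seven subsets of a square as his computation. Appendix 3 uses the method of types (Csiszár 1998).

Closure under products has been used to constrain positivity in quantum measure theory (Boës and Navascués 2017, Dowker and Wilkes 2020). Bérczi et al. (2025) study products of submodular and plausibility (coverage) functions. Bloch and Fritz (2026) characterize the product of probability measures by its compatibility with maps.

5) **Summary of content.** The assumptions are given in §2 and the dichotomy in §3. In §4 we drop the bounds on the odds and list all the calculi that remain. In §5 we consider states that are not determined proposition by proposition. In §6 we discuss what the assumptions exclude. The proofs are in the appendices.

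## 2. Two-level models.

### 2.1. The model.

1) A **frame** is a finite non-empty set, whose elements are the atoms. We write $\mathbf 2=\{0,1\}$. As is usual in this literature, the agent is called You.

**Assumption A1 (states):** For each frame $X$, Your possible credal states form a non-empty convex subset $S(X)$ of some real vector space. It has one element if $X$ has one atom. Each map $f:X\to Y$ induces an affine map $s\mapsto fs$ from $S(X)$ to $S(Y)$, with $\mathrm{id}\,s=s$ and $(gf)s=g(fs)$.

The mixture $\lambda s+(1-\lambda)t$ is Your state when an unobserved device selects the situation described by $s$ with chance $\lambda$, and that described by $t$ otherwise. Maps rename atoms, merge them, or add impossible ones.

An inclusion $A\subseteq X$ of frames has a left inverse, so we may regard $S(A)$ as a subset of $S(X)$. Its elements are the states **carried by** $A$. The state carried by $\{x\}$ is written $\delta_x$.

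We replace $s$ by the pair $(1,s)$ and let $V(X)$ be the linear span of $S(X)$. The first coordinate is a linear form $\varphi$, equal to 1 on states. Affine maps on $S(X)$ extend uniquely to linear maps on $V(X)$, and we use the same symbols for the extensions.

2) **Assumption A2 (bets):** Each $s\in S(X)$ induces a probability function $\mathrm{BetP}_s$ on $X$. It is affine in $s$, and $\mathrm{BetP}_{fs}(f(x))=\mathrm{BetP}_s(x)$ whenever $f$ is one-to-one.

Nothing is required when atoms are merged, so bets may depend on the betting frame.

3) **Assumption A3 (conditioning):** For each $s\in S(X)$, certain non-empty sets $A\subseteq X$ are admissible as evidence, and for these a state $s|A$ carried by $A$ is given. Put $s|A=0$ for all other $A$, and $0|A=0$. Then:

- (a) $s|A=s$ if $s$ is carried by $A$;
- (b) $(s|A)|B=s|(A\cap B)$;
- (c) $(fs)|B=f(s|f^{-1}(B))$;
- (d) for $0<\lambda<1$, there are $\alpha,\beta>0$ with $(\lambda s+(1-\lambda)t)|A=\alpha\,(s|A)+\beta\,(t|A)$.

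By (d), You still hold a mixture of the two situations after learning $A$, each of them revised. How the weights change is left open.

4) **Assumption A4 (distinct evidence):** For $s\in S(X)$ and $t\in S(Y)$ there is a state $s\otimes t\in S(X\times Y)$ whose projections are $s$ and $t$. The operation $\otimes$ is affine in each argument. It is commutative and associative, up to the obvious renamings of atoms. It satisfies

$$(f\times g)(s\otimes t)=fs\otimes gt,\qquad (s\otimes t)|(A\times Y)=(s|A)\otimes t .$$

This is Your state about two unrelated questions. Two distinct pieces of evidence about the same question are combined by conditioning $s\otimes t$ on the diagonal.

5) Your attitude toward a proposition $A$ is Your state on the two-atom frame $\{A,\overline A\}$.

**Assumption A5 (point-wise beliefs):** If $s,t\in S(X)$ and $fs=ft$ for every $f:X\to\mathbf 2$, then $s=t$.

The set $S(\mathbf 2)$ of attitudes may have any dimension, finite or infinite.

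### 2.2. The murder of Mr. Jones.

In the story of Smets and Kennes, a fair die decides whether the killer will be Mary or a man. The men are Peter and Paul, and You know nothing about the choice between them. Your state is thus $\frac12s+\frac12\delta_{\rm Mary}$, where $s$ is a state on {Peter, Paul} that is **symmetric**, i.e. unchanged when the two atoms are exchanged. Peter is then cleared, and You must bet on Paul against Mary.

The story can be used to measure any state. For $s\in S(X)$ and $A\subseteq X$, add a new atom $a$ to play the part of Mary, and put

$$s'=(\tfrac12s+\tfrac12\delta_a)\,|\,(A\cup\{a\}),\qquad \mathrm{pl}_s(A)=\frac{\mathrm{BetP}_{s'}(A)}{\mathrm{BetP}_{s'}(a)} .$$

We call these odds the **plausibility** of $A$, and we define $\mathrm{bel}_s(A)=1-\mathrm{pl}_s(\overline A)$. For the moment these are only names.

**Assumption A6 (Mr. Jones):** If $s\in S(\mathbf 2)$ is symmetric, then $\frac12\le \mathrm{pl}_s(0)\le 1$.

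Before Peter is cleared, A2 gives odds of 1 to 1 on a man against Mary, and of 1 to 2 on Paul against Mary. So A6 says that clearing Peter neither raises the first odds nor lowers the second.

**Lemma 2.1:** Under A1 to A4, $\mathrm{pl}_s(A)$ is well defined, and is positive iff $A$ is admissible. The map $r_As=\mathrm{pl}_s(A)\,(s|A)$ extends to a linear map on $V(X)$. One has $r_X=\mathrm{id}$, $r_\emptyset=0$ and

$$r_Ar_B=r_{A\cap B},\qquad r_Bf=fr_{f^{-1}(B)},\qquad r_{A\times B}(u\otimes v)=r_Au\otimes r_Bv. \tag{2.1}$$

The upper bound in A6 implies that every $\mathrm{pl}_s$ is monotone with values in $[0,1]$. The lower bound implies that $\mathrm{pl}_s(A\cup B)\le\mathrm{pl}_s(A)+\mathrm{pl}_s(B)$ for disjoint $A$ and $B$.

Proof: see appendix 1.

For any $u\in V(X)$ we put $\mathrm{pl}_u(A)=\varphi(r_Au)$.

## 3. The dichotomy.

Recall that bel is a belief function if $\mathrm{bel}(A)=\sum_{\emptyset\ne F\subseteq A}m(F)$, where the basic belief masses $m(F)$ are non-negative and add to one (Shafer 1976).

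**Theorem 3.1:** Under A1 to A6, every $\mathrm{bel}_s$ is a belief function. Let $m_s$ be its basic belief assignment. Then:

1. $m_s$ is affine in $s$, and a map $f$ transfers the mass of $F$ to $f(F)$.
2. Conditioning is Dempster's rule: $\mathrm{pl}_{s|A}(B)=\mathrm{pl}_s(A\cap B)/\mathrm{pl}_s(A)$.
3. $m_{s\otimes t}(F\times G)=m_s(F)\,m_t(G)$. So distinct pieces of evidence on one frame are combined by Dempster's rule of combination.
4. Bets follow the pignistic transformation: $\mathrm{BetP}_s(x)=\sum_{F\ni x}m_s(F)/|F|$.

Moreover, exactly one of the following holds.

**(B)** On every frame, the functions $\mathrm{bel}_s$ are precisely the probability functions.

**(T)** On every frame, $s\mapsto \mathrm{bel}_s$ is one-to-one, and its range contains every belief function that gives positive mass to all non-empty sets. If the vacuous belief function on $\mathbf 2$ occurs, then all belief functions occur on all frames.

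Proof: see appendix 3, which relies on appendix 2.

Both cases arise, since the Bayesian model and the TBM satisfy A1 to A6. In case (B), two states may share the same probability function, but by 1 to 4 no bet can ever tell them apart. In case (T), an attitude reduces to the two numbers $\mathrm{bel}(A)$ and $\mathrm{pl}(A)$.

**Corollary:** Under A1 to A6, the supremum of the odds on Paul against Mary, over all symmetric states, is either 1/2 or 1. If even one symmetric state gives odds above 1 to 2, the model is in case (T).

So, within this class of models, the test of Smets and Kennes is decisive. A single departure from the Bayesian odds, however small, fixes the rules for conditioning, combining and betting on every frame.

## 4. The five calculi.

1) We now drop A6. Let $M(X)$ be the space of real set functions on $X$ that vanish at $\emptyset$. For $F\subseteq X$ define three functions with values 0 and 1:

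$$o_F(A)=1\text{ iff }F\cap A\ne\emptyset,\qquad e_F(A)=1\text{ iff }F\subseteq A,\qquad \chi_F(A)=1\text{ iff }|F\cap A|\text{ is odd}.$$

As $F$ runs over the non-empty sets, each family is a basis of $M(X)$. For the first two this is Möbius inversion. For the third it is the independence of the characters $(-1)^{|F\cap A|}$. A bilinear product can therefore be defined on any one of these bases.

**Theorem 4.1:** Under A1 to A5, $\mathrm{BetP}_s$ is the Shapley value of $\mathrm{pl}_s$. Either

- (i) every $\mathrm{pl}_s$ is additive, and $\mathrm{pl}_{s\otimes t}$ is the product probability (Bayesian calculus),

or $s\mapsto\mathrm{pl}_s$ is one-to-one, and $\mathrm{pl}_{s\otimes t}$ is obtained from $\mathrm{pl}_s$ and $\mathrm{pl}_t$ by one of the following bilinear rules, the same on all frames:

- (ii) $o_F\otimes o_G=o_{F\times G}$ (Dempster's calculus);
- (iii) $e_F\otimes e_G=e_{F\times G}$ (geometric calculus);
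- (iv) $\chi_F\otimes\chi_G=\chi_{F\times G}$ (parity calculus);
- (v) every $\mathrm{pl}_s$ has the form $\mathrm{pl}_s(A)=\sum_{x,y\in A}D_s(x,y)$ with $D_s$ a symmetric matrix, and $D_{s\otimes t}$ is the Kronecker product of $D_s$ and $D_t$ (quadratic calculus).

Proof: see appendix 2.

2) **All five occur.** Take the following cones in $M(X)$:

- the additive measures, for (i);
- the non-negative combinations of the $o_F$, for (ii), and of the $e_F$, for (iii);
- the non-negative combinations $\sum m(F)\chi_F$ such that $m(\{x\})>0$ whenever $x\in F$ and $m(F)>0$, for (iv);
- the functions given by non-negative symmetric matrices, for (v).

Each cone is closed under its product, under $(fu)(B)=u(f^{-1}(B))$ and under $(r_Au)(B)=u(A\cap B)$. For (iv), note that $r_A\chi_F=\chi_{F\cap A}$, and that $f\chi_F=\chi_{F'}$, where $F'$ consists of the atoms with an odd number of preimages in $F$. In each case the product commutes with these two operations, as in A4 and (2.1).

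The non-zero elements of each cone have $u(X)>0$ and a non-negative Shapley value. Taking as states those with $u(X)=1$, and $s|A=r_As/s(A)$ when $s(A)>0$, one obtains a model of A1 to A5 with $\mathrm{pl}_s=s$.

The model for (iii) conditions belief functions by the geometric rule of Suppes and Zanotti (1977). The set functions in (v) are quantum measures in the sense of Sorkin (1994). Table 1 shows how the five models answer the Mr. Jones problem.

| model | Bayesian | Dempster | geometric | parity | quadratic |
|---|---|---|---|---|---|
| odds | $1/2$ | $[1/2,1]$ | $[0,1/2]$ | $[1/2,\infty)$ | $[0,1/2]$ |

Table 1: Odds on Paul against Mary, as the symmetric state varies.

## 5. Models that are not point-wise.

1) A state might hold more than the attitudes toward single propositions. A weaker dichotomy survives if each attitude is described by finitely many numbers.

**Theorem 5.1:** Assume A1 to A4 and A6, and suppose $S(\mathbf 2)$ is finite-dimensional and compact. Then exactly one of the following holds.

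- Every $\mathrm{pl}_s$ is a probability function.
- Some symmetric state gives odds of 1 to 1. In this case there are convex sets $S_0(X)\subseteq S(X)$, closed under maps, conditioning and $\otimes$, on which $\mathrm{bel}_s$ ranges over exactly the belief functions and obeys rules 1 to 3 of Theorem 3.1.

Proof: see appendix 4.

2) The theorem makes no claim about the pignistic transformation, which can fail without A5. Let a state be a probability distribution over non-empty families of non-empty subsets of $X$. Apply maps, intersections and Cartesian products to the members of the families. When conditioning, discard empty members and emptied families, and renormalize. Bet by drawing a family, then one of its members uniformly, then an atom of that member uniformly. The hypotheses of Theorem 5.1 hold. Yet the family $\{\{0\},\{0,1\}\}$ has a vacuous bel, and $\mathrm{BetP}(0)=3/4$.

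3) **Without any restriction on the states there is no dichotomy.** Fix $0<\alpha<1$. Let a state be a finitely supported distribution over probability functions $P$. Apply maps and products to the functions $P$, and bet with their mean. On learning $A$, replace each $P$ by $P(\cdot|A)$, multiply its weight by $P(A)^\alpha$, and renormalize. Then A1 to A4 and A6 hold, and $\mathrm{pl}(A)$ is the mean of $P(A)^\alpha$. The largest odds on Paul against Mary are $2^{-\alpha}$, which can be any number strictly between 1/2 and 1.

## 6. Conclusions.

1) It may be objected that upper and lower probabilities are missing from the list. With their usual mixing and conditioning, they are excluded by A3(d). Once Peter is cleared, each outcome of the die names a single killer, and A3(d) requires a mixture of these two certainties. Conditioning a set of probabilities gives an interval instead. A reader who prefers that interval rejects A3(d), and our theorems do not apply.

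2) It may also be objected that monotonicity of order two should be enough. The normalized monotone submodular functions, with Dempster's conditioning formula and the Shapley value, do satisfy every assumption except A4. By Theorem 3.1, no way of combining them can satisfy A4.

3) The theorems do not choose between (B) and (T). In particular, we have not required that bets before and after conditioning be linked by Bayes' rule, so we do not answer the Dutch Book objection of Snow (1998). We also leave open whether every $\mathrm{bel}_s$ must be a belief function under the hypotheses of Theorem 5.1.

4) **In summary,** assumptions A1 to A5 leave five calculi. Bounding the odds in the Mr. Jones paradigm leaves the two that Smets and Kennes compared, and their example decides between them.

## Appendix 1.

**Proof of Lemma 2.1:** If $u$ is a positive multiple of a state, let $u|A$ denote the conditional of that state. Write $u\sim v$ when $u$ is a positive multiple of $v$. Let $a$ and $b$ be new atoms. In a vector $u+\alpha\delta_a+\beta\delta_b$ with $u\in V(X)$, the coefficients $\alpha$ and $\beta$ are unique, since by A2 they are the values of BetP at $a$ and $b$.

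By A3(a), (c) and (d), there is a unique non-negative multiple $r_As$ of $s|A$, non-zero iff $A$ is admissible, such that

$$(s+\delta_a)|(A\cup\{a\})\sim r_As+\delta_a. \tag{A.1}$$

By A2, $\mathrm{pl}_s(A)=\varphi(r_As)$. Clearly $r_\emptyset=0$. By (a), $r_As=s$ if $s$ is carried by $A$. Applying (c) to $f$, extended by $a\mapsto a$, gives $r_Bfs=fr_{f^{-1}(B)}s$.

*Linearity.* Let $0<\lambda<1$, $C=A\cup\{a,b\}$ and

$$z=\lambda(s+\delta_a)+(1-\lambda)(t+\delta_b).$$

By (c) and (d), $z|C=\alpha(r_As+\delta_a)+\beta(r_At+\delta_b)$ with $\alpha,\beta>0$. But $z$ is also the sum of a state carried by $X$ and of the state $\lambda\delta_a+(1-\lambda)\delta_b$, which conditioning on $C$ leaves unchanged. Hence (d) gives $\alpha:\beta=\lambda:(1-\lambda)$. Merging $b$ into $a$ and using (c), we get

$$r_A(\lambda s+(1-\lambda)t)=\lambda r_As+(1-\lambda)r_At .$$

So $r_A$ extends linearly.

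*Iteration.* Linearity on the frame $X\cup\{a\}$ gives $r_{A\cup\{a\}}(u+\delta_a)=r_Au+\delta_a$ for $u\in V(X)$. So (A.1) also holds for non-negative multiples of states. Condition $s+\delta_a$ on $B\cup\{a\}$ and then on $A\cup\{a\}$. By (b), $r_Ar_Bs+\delta_a\sim r_{A\cap B}s+\delta_a$, whence $r_Ar_B=r_{A\cap B}$.

*Products.* The projection of $s\otimes t$ on $X$ is $s$, so $\mathrm{pl}_{s\otimes t}(A\times Y)=\mathrm{pl}_s(A)$. By A4, $r_{A\times Y}(s\otimes t)=r_As\otimes t$. Commutativity and iteration give the last identity of (2.1).

*Bounds.* Coarsen $s$ to $\{A,\overline A\}$ and average the result with its image under the exchange of the two atoms. This symmetric state gives each atom the plausibility $(\mathrm{pl}_s(A)+\mathrm{pl}_s(\overline A))/2$.

The upper bound in A6 thus gives $\mathrm{pl}_s(A)\le2$ for all $s$ and $A$. Applied to $s^{\otimes n}$ and $A^n$, this gives $\mathrm{pl}_s(A)^n\le 2$ for all $n$, so $\mathrm{pl}_s(A)\le1$. For $A\subseteq B$ we get $\varphi(r_Ar_Bs)\le\varphi(r_Bs)$, which is monotonicity.

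The lower bound gives $\varphi(u)\le\mathrm{pl}_u(A)+\mathrm{pl}_u(\overline A)$ for non-negative multiples $u$ of states. Taking $u=r_{A\cup B}s$ gives subadditivity. QED

## Appendix 2.

**Proof of Theorem 4.1:** We use A5 in a linear form: if $y\in V(X)$ and $hy=0$ for all $h:X\to\mathbf 2$, then $y=0$. Indeed $\varphi(y)=0$, so $y$ is a multiple of a difference of two states, and A5 applies.

**1) Pure vectors.** Say that $u$ is *pure on* $F$ if $r_Bu=u$ when $F\subseteq B$, and $r_Bu=0$ otherwise. Put

$$\pi_F=\sum_{A\subseteq F}(-1)^{|F\setminus A|}\,r_A .$$

By (2.1) and Möbius inversion, $\pi_Fu$ is pure on $F$ and $u=\sum_{F\ne\emptyset}\pi_Fu$. Moreover $\pi_F$ fixes the vectors pure on $F$, and annihilates those pure on any other set.

Let $u$ be pure on $F$. Then $u\in V(F)$ and $\mathrm{pl}_u=\varphi(u)e_F$. By (2.1), $fu$ is pure on $f(F)$.

**2) If $u$ is pure on $F$ and $f(F)=g(F)$, then $fu=gu$.** We may take $F$ as the frame. We first show that $u$ is invariant under the exchange $\tau$ of two atoms $a,b$ of $F$. Add an atom $c$, and let

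$$y=\sum_\sigma \mathrm{sgn}(\sigma)\,\sigma u,$$

where $\sigma$ runs over the six permutations of $\{a,b,c\}$, the other atoms being fixed. Any map $h$ into $\mathbf 2$ identifies two of $a,b,c$. So the terms of $hy$ cancel in pairs, and $y=0$ by A5. Now $\sigma u$ is pure on $\sigma(F)$, which equals $F$ only if $\sigma$ fixes $c$. Hence $0=\pi_Fy=u-\tau u$. Thus $u$ is invariant under all permutations of $F$.

Let $f$ and $g$ map $F$ onto $G$, and use induction on $|F|-|G|$. If this is zero, they differ by a permutation of $F$. Otherwise each identifies some pair of atoms. We can then write $f=f'p$ and $g=g'p\sigma$, where $p$ is a surjection that merges exactly one pair and $\sigma$ is a permutation of $F$. By induction $f'pu=g'pu$, and so $fu=gu$.

**3) Bets.** If $u$ is pure on $F$, then by A2 and step 2 the signed measure $\mathrm{BetP}_u$ is uniform on $F$, with total $\varphi(u)$. Hence

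$$\mathrm{BetP}_s(x)=\sum_{F\ni x}\varphi(\pi_Fs)/|F| .$$

The numbers $\varphi(\pi_Fs)$ are the Möbius coefficients of $\mathrm{pl}_s$, so this is its Shapley value.

If every $\mathrm{pl}_s$ is additive, (2.1) applied to singletons gives case (i). Suppose from now on that some $\mathrm{pl}_s$ is not additive.

**4) States are set functions.** There are $s$ and $F$ with $|F|\ge2$ and $\varphi(\pi_Fs)\ne0$. Mapping $F$ onto $\mathbf 2$ and rescaling, we obtain a vector $e$, pure on $\mathbf 2$, with $\varphi(e)=1$.

We need one observation. If $u$ is pure on $F$ and $v$ on $G$, then by (2.1)

$$\pi_H(u\otimes v)=0\quad\text{unless the projections of }H\text{ are exactly }F\text{ and }G. \tag{A.2}$$

Let $w$ be any vector pure on $\mathbf 2$. By (A.2) and step 2, the two projections from $\mathbf 2\times\mathbf 2$ to $\mathbf 2$ agree on every component of $e\otimes w$. They send $e\otimes w$ to $\varphi(w)e$ and to $w$. Therefore $w=\varphi(w)e$.

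Now let $u$ be pure on any set, with $\varphi(u)=0$. For every map $h$ into $\mathbf 2$, the vector $hu$ is pure, hence a multiple of $e$, $\delta_0$ or $\delta_1$. As $\varphi(hu)=0$, it vanishes. So $u=0$ by A5. Applying this to the components $\pi_Fu$ of an arbitrary vector, we see that $u\mapsto\mathrm{pl}_u$ is one-to-one.

We identify $u$ with $\mathrm{pl}_u$. Then $V(X)$ is spanned by the functions $e_F$ that it contains. Since $fe_F=e_{f(F)}$, there is a $d\in\{2,3,\dots,\infty\}$, the same for all frames, such that $e_F\in V(X)$ iff $|F|\le d$.

**5) A recursion.** For $|F|\le d$, (A.2) gives

$$e_F\otimes e=\sum_H c(H)\,e_H,$$

where $H\subseteq F\times\mathbf 2$ projects onto both factors. The coefficient $c(H)$ is invariant under renamings of either factor. The *row* of $x\in F$ is $\{y:(x,y)\in H\}$. It is either *single* ($\{0\}$ or $\{1\}$) or *double*.

Split an atom of $F$ in two, supposing $|F|+1\le d$. By A4, $c(H)$ is the sum of the $c(H')$ over all $H'$ in which that row is replaced by two non-empty rows having it as their union. A single row can only be duplicated. So $c(H)$ depends only on the number $k$ of double rows and on the number of kinds of single row that are present. Write it $a_k$, $b_k$ or $g_k$ according as that number is 0, 1 or 2. We have $a_1=1$.

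A double row splits in seven ways: one into two double rows, four into a double and a single row, and two into two different single rows. For $k\ge1$ this gives

$$\begin{aligned}a_k&=a_{k+1}+4b_k+2g_{k-1} &&(k+1\le d),\\ b_k&=b_{k+1}+2b_k+2g_k+2g_{k-1} &&(k+2\le d),\\ g_k&=g_{k+1}+4g_k+2g_{k-1} &&(k+3\le d).\end{aligned}\tag{A.3}$$

So $g_0$, $b_1$ and (if $d\geq3$) $g_1$ determine all the coefficients that are defined. In $e\otimes e$, the two diagonals of the square have coefficient $g_0$, its three-point subsets have $b_1$, and the whole square has $a_2$. The first equation gives

$$1=a_2+4b_1+2g_0. \tag{A.4}$$

**6) Associativity.** We compute the coefficient of $e_T$ in $e\otimes e\otimes e$ in two ways. In $(e\otimes e)\otimes e$, it is the coefficient of the projection of $T$ on the first two coordinates, multiplied by that of $T$ with the third coordinate giving the rows. In $e\otimes(e\otimes e)$, by commutativity, the first coordinate gives the rows.

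| $T$ | $(e\otimes e)\otimes e$ | $e\otimes(e\otimes e)$ |
|---|---|---|
| 000, 010, 110, 111 | $b_1b_1$ | $b_1g_1$ |
| 000, 001, 010, 111 | $b_1g_1$ | $a_2g_0$ |
| 000, 001, 010, 100, 110 | $a_2b_1$ | $b_1b_2$ |
| 000, 011, 100, 110, 111 | $a_2g_1$ | $b_1b_2$ |

Table 2: The two entries in each line are equal. An entry whose first factor is zero is read as zero. If the first factor is not zero, the projection has at most $d$ atoms and the second factor is defined.

Suppose $b_1\ne0$, so that $d\ge3$. Lines 1 and 3 give $g_1=b_1$ and $a_2=b_2$. By (A.3), $b_2=-3b_1-2g_0$. Then (A.4) gives $b_1=1$. Line 2 becomes $(-3-2g_0)g_0=1$, so $g_0=-1$ or $g_0=-1/2$.

Suppose $b_1=0$. Line 2 gives $a_2g_0=0$, and (A.4) gives $a_2+2g_0=1$. Either $g_0=1/2$ and $a_2=0$, or $g_0=0$ and $a_2=1$. In the latter case line 4 gives $g_1=0$.

Thus $g_0\in\{-1,-1/2,0,1/2\}$. For the first three values, $g_0$ determines $b_1$ and $g_1$, and so all the coefficients.

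**7) The case $g_0=1/2$.** Suppose $d\ge3$. Take $F=\{00,01,11\}$, and let $T\subseteq F\times\mathbf 2\times\mathbf 2$ consist of the triples $(x,x_1,x_2)$ with $x=x_1x_2\in F$. The coefficient of $e_T$ in $(e_F\otimes e)\otimes e$ is $g_0^2\neq0$. In $e_F\otimes(e\otimes e)$ it is zero, because $b_1=0$. This contradiction shows that $d=2$.

So every element of $V(X)$ is given by a unique symmetric matrix. The product is determined by $e\otimes e=\frac12(e_{\{00,11\}}+e_{\{01,10\}})$ and by the fact that $u\otimes\delta_y$ is a renamed copy of $u$. The Kronecker product satisfies both identities, so we are in case (v).

**8) The other cases.** Let $\boxtimes$ be one of the rules (ii), (iii), (iv) on the full spaces $M(X)$. Steps 5 and 6 apply to it too, since they use only the identities of A4 and (2.1). Its $g_0$ is the value of $e\boxtimes e$ on $\{00,11\}$. From

$$e=\delta_0+\delta_1-o_{\mathbf 2}=\tfrac12(\delta_0+\delta_1-\chi_{\mathbf 2})$$

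we find $g_0=2-4+1=-1$ for (ii), and $g_0=(2-4+0)/4=-1/2$ for (iv). For (iii), $g_0=0$.

Choose the rule $\boxtimes$ that has the same $g_0$ as $\otimes$, and let $(\beta_F)$ be its defining basis. By steps 5 and 6, $u\otimes v=u\boxtimes v$ for all $u\in V(X)$ and $v\in V(\mathbf 2)=M(\mathbf 2)$. By associativity and induction,

$$\beta_{\mathbf 2^n}=\beta_{\mathbf 2}^{\otimes n}\in V(\mathbf 2^n),\qquad u\otimes\beta_{\mathbf 2^n}=u\boxtimes\beta_{\mathbf 2^n}.$$

Every $\beta_G$ has the form $fr_A\beta_{\mathbf 2^n}$ for $n$ large enough. For (ii) and (iii), take $A=\mathbf 2^n$ and $f$ onto $G$. For (iv), take $|A|=|G|$ and $f$ mapping $A$ bijectively onto $G$. Both products commute with $f$ and $r_A$. Hence $V(X)=M(X)$ for all $X$, and $\otimes=\boxtimes$. QED

## Appendix 3.

**Lemma A.1:** Let $m$ be a real function on the non-empty subsets of $X$, with sum 1. Suppose that for every $n$ and every $A\subseteq X^n$,

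$$\Big|\sum_{F_1\times\dots\times F_n\subseteq A}m(F_1)\cdots m(F_n)\Big|\le1 .$$

Then $m\ge0$.

**Proof:** Let $N=2^{|X|}-1$. Give a sequence $\mathbf F=(F_1,\dots,F_n)$ the weight $\prod_i m(F_i)$. Define its *type* $\kappa(\mathbf F)\in\mathbb Z^N$ by

$$\kappa_B(\mathbf F)=|\{i:F_i\cap B\ne\emptyset\}|,\qquad \emptyset\ne B\subseteq X .$$

This is the largest number of coordinates in $B$ that a point of $F_1\times\dots\times F_n$ can have.

For $k\in\mathbb Z^N$, let $A_k$ be the set of points of $X^n$ that have at most $k_B$ coordinates in $B$, for every $B$. Then $F_1\times\dots\times F_n\subseteq A_k$ iff $\kappa(\mathbf F)\le k$. So the sequences with $\kappa\le k$ have total weight at most 1 in absolute value. Taking a difference in each of the $N$ coordinates of $k$, the sequences with $\kappa=k$ have total weight at most $2^N$ in absolute value.

Now $\kappa(\mathbf F)=\sum_i o_{F_i}$, and the $o_F$ are linearly independent. Sequences of the same type are therefore rearrangements of one another, and have equal weights. So nothing cancels within a type. There are at most $(n+1)^N$ types, whence

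$$\Big(\sum_F|m(F)|\Big)^n\le2^N(n+1)^N .$$

Letting $n$ grow gives $\sum|m(F)|\le1=\sum m(F)$. QED

**Proof of Theorem 3.1:** Apply Theorem 4.1. In case (i), statements 1 to 4 follow from it and from Lemma 2.1. The mixtures of the $\delta_x$ give all probability functions, so (B) holds.

Otherwise, identify states with their plausibilities. For $u\in V(\mathbf 2)$ put

$$q(u)=\mathrm{pl}_u(0)+\mathrm{pl}_u(1)-\varphi(u).$$

By Lemma 2.1, $0\le q\le1$ on states. Since $q(e)=-1$ and the states span $V(\mathbf 2)$, some state $s$ has $q(s)>0$. Averaging it with its image under the exchange of atoms, we may suppose it symmetric.

A symmetric state equals $\frac{1+q}2(\delta_0+\delta_1)-qe$. Let $s\boxplus t$ be the image of $s\otimes t$ under addition modulo 2. If $s$ and $t$ are symmetric, so is $s\boxplus t$. Evaluating $s\otimes t$ on $\{00,11\}$ gives

$$q(s\boxplus t)=q(s)+q(t)+(1+2g_0)\,q(s)q(t). \tag{A.5}$$

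Let $s_n=s\boxplus\dots\boxplus s$, with $n$ terms. If $g_0\ge-1/2$, then $q(s_n)\ge n\,q(s)$ for all $n$, which is impossible. So $g_0=-1$, and the calculus is (ii).

For any state $t$, write $\mathrm{pl}_t=\sum_Fm_t(F)o_F$. The $m_t(F)$ add to one. By (ii), the sum in Lemma A.1 is $\mathrm{bel}_{t^{\otimes n}}(A)$, which lies in $[0,1]$ by Lemma 2.1. Hence $m_t\ge0$, and $\mathrm{bel}_t$ is a belief function. Statements 1 and 2 follow from Lemma 2.1, and 3 is rule (ii). Statement 4 holds because the Shapley value is linear and sends $o_F$ to the uniform distribution on $F$.

Finally, (A.5) now gives $1-q(s_n)=(1-q(s))^n$, so $s_n$ tends to $o_{\mathbf 2}$. If $f:\mathbf 2^k\to X$ has range $F$, the states $f(s_n^{\otimes k})$ tend to $o_F$. The convex set $S(X)$ is thus dense in the simplex of plausibility functions, and so contains its relative interior. If $o_{\mathbf 2}$ is itself a state, so is every $o_F$, and $S(X)$ is the whole simplex. This is (T). QED

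## Appendix 4.

**Proof of Theorem 5.1:** Define $\boxplus$ and $q$ as in appendix 3. Their definitions do not use A5.

**1) A special state.** The operation $\boxplus$ is commutative, associative and affine in each argument. So the maps $t\mapsto s\boxplus t$ are commuting affine maps of $S(\mathbf 2)$ into itself. By the Markov–Kakutani theorem, commuting continuous affine maps of a non-empty compact convex set have a common fixed point. So there is a state $z$ with $s\boxplus z=z$ for all $s$. Taking $s=\delta_1$ shows that $z$ is symmetric.

Put $\theta=1/\mathrm{pl}_z(0)$, which lies in $[1,2]$ by A6, and $\omega=\theta z$. Then $\mathrm{pl}_\omega(0)=\mathrm{pl}_\omega(1)=1$, and for all $t\in V(\mathbf 2)$,

$$\mathrm{pl}_{t\otimes\omega}(\{00,11\})=\mathrm{pl}_{t\boxplus\omega}(0)=\varphi(t).$$

Take $t=hr_Cu$, where $u\in V(Y)$, $C\subseteq Y$ and $h:Y\to\mathbf 2$. By (2.1),

$$\mathrm{pl}_{u\otimes\omega}(\{(y,h(y)):y\in C\})=\mathrm{pl}_u(C). \tag{A.6}$$

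So a factor $\omega$ can be added or removed whenever its coordinate is a function of the others on the set considered.

**2) Two operators.** For $i\in\mathbf 2$ let $L_i=\{(x,y):x=i\text{ or }y=0\}$. For $t\in V(\mathbf 2)$ let $T_it$ be the first projection of $r_{L_i}(t\otimes\omega)$. The operator $T_i$ is linear and preserves the cone $K$ of non-negative multiples of states. It multiplies $\mathrm{pl}_t(i)$ by $\theta$ and leaves $\mathrm{pl}_t(1-i)$ unchanged.

Both $T_0T_1t$ and $T_1T_0t$ equal the first projection of $r_E(t\otimes\omega\otimes\omega)$, where

$$E=\{(x,\,xv,\,(1-x)v):x,v\in\mathbf 2\}.$$

On $E$, $v$ is the sum of the last two coordinates. By (A.6) we can add $v$ as a fourth coordinate, and then remove the second and the third, which are functions of $(x,v)$. Hence

$$\varphi(T_0T_1t)=\mathrm{pl}_{t\otimes\omega}(\mathbf 2\times\mathbf 2)=\theta\varphi(t),\qquad\text{and so}\qquad q(T_0T_1t)=\theta q(t).$$

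**3) The case $\theta>1$.** For $t\in V(\mathbf 2)$ define a two-sided sequence by

$$Q_t(n)=q(T_0^nt),\qquad Q_t(-n)=\theta^{-n}q(T_1^nt)\qquad(n\ge0).$$

By step 2, $Q_{T_0t}(n)=Q_t(n+1)$ and $Q_{T_1t/\theta}(n)=Q_t(n-1)$ for all $n\in\mathbb Z$. So the sequences $Q_t$ form a finite-dimensional space that is invariant under both shifts.

For $t\in K$, Lemma 2.1 gives $0\le q(t)\le\min(\mathrm{pl}_t(0),\mathrm{pl}_t(1))$. Therefore, for $n\geq 0$,

$$0\le Q_t(n)\le\mathrm{pl}_t(1),\qquad 0\le Q_t(-n)\le\theta^{-n}\mathrm{pl}_t(0).$$

As $K$ spans $V(\mathbf 2)$, every $Q_t$ is bounded and tends to 0 at $-\infty$. The shifted sequences $Q_t(\cdot-k)$ then tend to 0 pointwise as $k\to\infty$. In a finite-dimensional space they must also tend to 0 in the supremum norm. But shifts preserve that norm, so $Q_t=0$.

Thus $q=0$ on $V(\mathbf 2)$. For disjoint $A$ and $B$, apply this to the coarsening of $r_{A\cup B}s$ to $\{A,\overline A\}$. It shows that every $\mathrm{pl}_s$ is additive.

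**4) The case $\theta=1$.** Here $z$ gives odds of 1 to 1, and $\mathrm{pl}_z$ is not additive. Call a state *categorical* if every atom has plausibility 0 or 1. By monotonicity and subadditivity, this means that $\mathrm{pl}_s=o_F$ for some non-empty $F$.

By (2.1), categorical states are closed under maps, conditioning and $\otimes$, the set $F$ becoming $f(F)$, $F\cap A$ and $F\times G$. Every non-empty $F$ occurs, through the images of the states $z^{\otimes n}$. Let $S_0(X)$ be the convex hull of the categorical states. The linearity of $f$ and $r_A$ and the bilinearity of $\otimes$ give the remaining claims. QED
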